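\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kk}{\Bbbk}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Normal Integral in Any Fixed Dimension in Quasi-Linear Time, Uniformly in Its Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In every fixed dimension, the multivariate normal integral with rational parameters of total length $L$ bits can be computed to $p$ significant bits in $O(N\log^3N)$ bit operations, where $N=L+p$. This is also the standard bound for the univariate normal integral. The constant depends only on the dimension, so nearly singular covariance matrices and far tails are included. The same bound holds for the normal probability of any event described by a fixed number of polynomial inequalities of fixed degree, with all coefficients part of the input, and for the volume of any bounded set so described. The main tool is a quasi-linear algorithm for convergent D-finite power series in several variables with real algebraic coefficients. Its cost stays uniform near and on the singular set of their differential equations. The results are asymptotic, and the constants are not estimated.
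\end{abstract}

\noindent\emph{Keywords:} multivariate normal integral, Owen's $T$ function, high-precision computation, D-finite series, semialgebraic set.

\section{Introduction}

Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density. For a centered normal vector $X$ in $\R^n$ with covariance matrix $\Sigma$, put
\[
 \Phi_\Sigma(x)=\Pr(X_1\le x_1,\dots,X_n\le x_n).
\]
For $n=2$, \citet{Owen1956} reduced this integral to his function $T$. \citet{Komelj2023} found four series for $T$ that are modeled on Euler's arctangent series, among them
\begin{equation}\label{Komelj}
\begin{split}
 T(h,r)&=\frac1{2\pi}\int_0^r\frac{e^{-h^2(1+x^2)/2}}{1+x^2}\dd x\\
 &=\frac{\arctan r}{2\pi}-\frac{r}{2\pi(1+r^2)}\sum_{k=0}^\infty\frac{(2k)!!}{(2k+1)!!}\,\frac{\gamma(k+1,q)}{k!}\Big(\frac{r^2}{1+r^2}\Big)^k,
\end{split}
\end{equation}
where $q=\frac12(1+r^2)h^2$ and $\gamma$ is the lower incomplete gamma function. He used them at precisions up to $1024$ bits and asked whether a faster arctangent series also has a counterpart for $T$.

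Behind that question is a more basic one: how fast can normal integrals be computed at all? For fixed $hr\ne0$, an error of $2^{-p}$ requires on the order of $p/\log p$ terms of \eqref{Komelj}. Adding them one by one takes time quadratic in $p$, up to logarithmic factors, whereas the arctangent takes quasi-linear time \citep{Brent1976}. Moreover, a small absolute error says little about a probability in the far tail.

Methods for the normal integral include Taylor expansions \citep{Meyer2013}, randomized integration \citep{Genz1992}, dissection into orthoschemes \citep{Miwa2003} and series for solid angles \citep{Fitisone2023}. The holonomic gradient method of \citet{Koyama2015} integrates a linear differential system. Its authors observe that it slows down when the mean is large and the covariance matrix has a small eigenvalue. None of these methods comes with a quasi-linear bound.

The closest results come from computer algebra. The bit-burst algorithm \citep{Chudnovsky1990,Hoeven1999} evaluates solutions of a fixed linear differential equation with polynomial coefficients in quasi-linear time. It gives $O(p\log^3p)$ for $\Phi$ \citep[see][Chapter 4]{Brent2010}, and it extends to several variables on compact sets that avoid the singularities of the equations. Singular points and uniformity near them were treated for functions of one variable by \citet{Hoeven2001,Hoeven2016}. \citet{Lairez2019} compute the volume of a \emph{fixed} compact semialgebraic set in time quasi-linear in the precision. These results leave open the situation met in statistics, where there are several parameters, each may have as many digits as the answer, and together they may be arbitrarily close to a degenerate configuration.

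This paper settles that situation for the integrals
\begin{equation}\label{Ia}
 I(a)=\int_{S_a}e^{-g(a,y)}\dd y\qquad(a\in\R^m,\ S_a\subseteq\R^n).
\end{equation}
Here the family $S_a$ and the function $g$ are fixed and semialgebraic over $\Q$, and each $g(a,\cdot)$ is bounded below and has bounded sublevel sets. For rational $a$ of length $L$, we compute $\log I(a)$ with error $2^{-p}$ in time $O(N\log^3N)$, where $N=L+p$. The constant depends on the family but not on $a$, and the exponent $3$ is the same for all families. In particular, the bound holds for $\Phi_\Sigma(x)$ in each fixed dimension, with both $\Sigma$ and $x$ as input.

Section \ref{sec:Background} lists the published results that are used. Section \ref{sec:Auxiliary} provides two ways of carrying function values from one point to another. In Section \ref{sec:Main}, Theorem \ref{ThmEval} combines them into a uniform algorithm for D-finite series, Theorem \ref{ThmInt} reduces integrals to such series, and Theorem \ref{ThmMain} is the result on \eqref{Ia}. Section \ref{sec:Recursion} illustrates the recursion and discusses its cost.

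\section{Background results}\label{sec:Background}

Time means bit operations. The length of a rational tuple is the total number of bits in its numerators and denominators. To compute a number \emph{to $P$ bits} means with absolute error at most $2^{-P}$, and $P$ may always be assumed larger than a given constant. Vectors carry the maximum norm. Constants depend only on the data declared fixed.

Integers of $P$ bits can be multiplied in time $O(P\log P)$ \citep{Harvey2021}. Consequently, time $O(P\log^2P)$ suffices to compute to $P$ bits the number $\pi$ and the logarithm of a positive rational of length $O(P)$ \citep{Brent1976}. It also suffices for all roots of a polynomial of fixed degree with $O(P)$-bit integer coefficients \citep{Pan2002}.

\subsection*{Semialgebraic functions}

Throughout, \emph{semialgebraic} means semialgebraic over $\Q$, or equivalently over the real algebraic numbers. Quantifier elimination and cell decomposition are used freely. We also need the \L{}ojasiewicz inequality \citep[Section 2.6]{Bochnak1998}. If $Z$ is a real algebraic set, $D$ is a polynomial and $Z'=Z\cap\{D=0\}$, then there are $c_1,C_1>0$ such that
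\begin{equation}\label{Loj}
 \min\{1,\operatorname{dist}(x,Z')\}\le C_1(1+\abs x)^{C_1}\abs{D(x)}^{c_1}\qquad(x\in Z).
\end{equation}

A \emph{band} is a set of points $(x,y)\in\R^m\times\R$ of the form
\[
 x\in A,\qquad y=\tau(x)\pm s,\qquad \alpha(x)<s<\beta(x),
\]
with a fixed sign, semialgebraic data and $0\le\alpha<\beta<\infty$. The \emph{preparation theorem} concerns finitely many semialgebraic functions on $\R^m\times(0,1)$. It partitions this set into finitely many graphs and bands such that, on each band, each of the functions has the form
\begin{equation}\label{Prep}
 a_0(x)\,s^{q_0}\,u(\zeta),\qquad \zeta=\big(a_1(x)s^{q_1},\dots,a_k(x)s^{q_k}\big).
\end{equation}
Here the $a_i$ are semialgebraic, the $q_i$ are rational, $\zeta$ is bounded, and $u$ is positive, analytic and semialgebraic near the closure of the range of $\zeta$.

The theorem is due to \citet{Parusinski1994} and \citet{Lion1997} for subanalytic functions. The semialgebraic version is the case of Nash functions in \citet{Miller2006}; see also \citet{Kaiser2013}. The real coefficients in its data can be taken algebraic. Indeed, once a semialgebraic holomorphic extension of each $u$ is included in the data, all requirements are first-order conditions on finitely many coefficients, and Tarski's transfer principle applies. The Taylor series of $u$ at a rational point is then algebraic over $\Q(\zeta)$. Having finitely many Galois conjugates, it has coefficients in a real number field.

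\subsection*{D-finite series}

Let $\kk\subset\R$ be a number field and $x=(x_1,\dots,x_d)$. A series $H\in\kk[[x]]$ is \emph{D-finite} if its partial derivatives span a finite-dimensional space over $\kk(x)$. Algebraic series are D-finite. The class is closed under sums, products, substitution of algebraic series without constant term, and coefficientwise (Hadamard) products \citep{Lipshitz1988,Lipshitz1989}.

Suppose that $H$ is D-finite and holomorphic on a domain $\Omega\ni0$, and let $\mathcal M$ be the $\kk[x]$-module spanned by its partial derivatives. For a field $F\supseteq\kk$ and $\xi\in F^d$, regard $F$ as a $\kk[x]$-algebra through $x\mapsto\xi$. Then
\begin{equation}\label{Fibre}
 E_\xi=F\otimes_{\kk[x]}\mathcal M\quad\text{has finite dimension over }F.
\end{equation}
This follows from three standard facts. The module $\mathcal M$ is holonomic \citep[Section 1.4]{Saito2000}. Its inverse image on the smooth part of the variety with generic point $\xi$ is holonomic, and a holonomic module has finite generic rank \citep[Sections 3.1 and 3.2]{Hotta2008}.

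Every $\kk$-derivation $\delta$ of $F$ acts on $E_\xi$ by the chain rule,
\begin{equation}\label{Chain}
 \delta(c\otimes G)=\delta c\otimes G+\sum_i c\,\delta\xi_i\otimes\partial_iG,
\end{equation}
and commuting derivations give commuting operators.

Relations in $E_\xi$ can be \emph{specialized}. Let $F=\kk(W)$ for an irreducible affine variety $W$, let $\xi\in\kk[W]^d$, and suppose that $\sum c_j\otimes G_j=0$. After multiplication by a nonzero element of $\kk[W]$, this relation holds in $\kk[W]\otimes\mathcal M$. Hence $\sum c_j(\eta)G_j(\xi(\eta))=0$ at all real points $\eta$ of $W$ that lie outside a proper subvariety and satisfy $\xi(\eta)\in\Omega$.

\section{Auxiliary results}\label{sec:Auxiliary}

\begin{lemma}\label{LemAlg}
Fix a semialgebraic function $f$, and let $a$ be a rational point of its domain, of length at most $L$, where $L\ge2$. In time $O(L\log L)$ one can find a nonzero integer polynomial of degree $O(1)$, with $O(L)$-bit coefficients, that vanishes at $f(a)$. In particular,
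\[
 f(a)=0\quad\text{or}\quad 2^{-O(L)}\le\abs{f(a)}\le2^{O(L)}.
\]
For $P\ge L$, the value $f(a)$ can be computed to $P$ bits in time $O(P\log^2P)$.
\end{lemma}

\begin{proof}
The graph of $f$ is described by sign conditions on finitely many integer polynomials in $(a,y)$. Substitute $a$, clear denominators, and multiply those polynomials that are not identically zero in $y$. The product vanishes at $f(a)$, since otherwise the graph would contain a vertical interval. Cauchy's root bound gives the inequalities. Finally, approximate the real parts of all roots to $P$ bits, and select an approximation $r$ with $\abs{f(a)-r}\le2^{-P}$. This test is a fixed quantifier-free formula in $(a,r,2^{-P})$.
\end{proof}

A \emph{point of size $O(L)$} is a point given as $f(a)$, where $a$ is rational of length $O(L)$ and $f$ belongs to a fixed finite list of semialgebraic maps. Algorithms and constants may depend on this list. A fixed semialgebraic function of such points again has size $O(L)$, and a fixed semialgebraic condition on them can be decided exactly in time $O(L\log L)$.

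Write $x=(z,w)$, where $z$ is a single variable. A series $H=\sum h_{j\nu}z^jw^\nu$ over a real number field $\kk$ is \emph{admissible} if it is D-finite and, for some $C$,
\[
 \sum_{j,\nu}\abs{h_{j\nu}}\,\abs z^j\le Ce^{C\abs z}\qquad(z\in\mathbb C).
\]
It is then holomorphic on $\Omega=\{(z,w):\abs w<1\}$. Every convergent D-finite series in $w$ alone over $\kk$ becomes admissible after a rational rescaling of the variables.

In the rest of this section, $H$ is a fixed admissible series. Its \emph{$J$-jet} at a point is the list of its partial derivatives of order at most $J$. For $0<\kappa<1$, put
\[
 \mathcal K(\kappa,P)=\{(z,w)\in\R^d:\abs z\le P,\ \abs w\le\kappa\}.
\]
Each fixed $G\in\mathcal M$ is bounded by $2^{O(P)}$ at complex points with $\abs z=O(P)$ and $\abs w\le\kappa$.

The next lemma gives recurrences along all lines, including those that start on the singular set of the differential equations or lie inside it. It rests on a form of the classical principle that the exponents of an integrable system are constant.

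\begin{lemma}\label{LemRec}
Fix $G\in\mathcal M$. There are an integer $j_0$ and a finite semialgebraic partition of $\R^d\times\R^d$ with the following property. Each part has polynomials $Q_0,\dots,Q_s\in\kk[b,v,\theta]$ such that, for all $(b,v)$ in the part with $b\in\Omega$, the coefficients of $G(b+tv)=\sum_jc_jt^j$ satisfy
\begin{equation}\label{Rec}
 \sum_{r=0}^sQ_r(b,v,j-r)\,c_{j-r}=0\quad\text{and}\quad Q_0(b,v,j)\ne0\qquad(j\ge j_0).
\end{equation}
Coefficients with a negative index are zero.
\end{lemma}

\begin{proof}
By Noetherian induction, it suffices to treat an irreducible $\kk$-subvariety $W$ of the $(b,v)$-space outside some proper subvariety. Let $F=\kk(W)$, $\xi=b+tv\in F(t)^d$ and $\theta=t\,\mathrm d/\mathrm dt$. By \eqref{Fibre}, the element $e=1\otimes G$ of $E_\xi$ is annihilated by a nonzero operator
\[
 \Lambda=\sum_{r=0}^st^rQ_r(\theta),\qquad Q_r\in\kk[W][\theta].
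\]
Choose $\Lambda$ of least order in $\theta$, and divide by a power of $t$ so that $Q_0\ne0$. Specialization gives $\Lambda\,G(b+tv)=0$ outside a proper subvariety of $W$. This is the recurrence in \eqref{Rec}.

We claim that every root of $Q_0$ in the algebraic closure $\overline F$ is algebraic over $\kk$. Granting this, $Q_0$ divides in $F[\theta]$ a nonzero polynomial with coefficients in $\kk$. The divisibility survives specialization outside a proper subvariety, so any $j_0$ larger than the integer roots of that polynomial will do.

Suppose that a root $\lambda$ is transcendental over $\kk$. After subtracting an integer, we may assume $Q_0(\lambda-j)\ne0$ for all $j\ge1$. Extend scalars to $\overline F((t))$, and define $u=\sum_{j\ge0}u_jt^j$ by $u_0=1$ and
\[
 \sum_ru_{j-r}\,Q_r(\lambda-j)=0\qquad(j\ge1).
\]
This equation also holds for $j=0$. Since $t^jQ(\theta)=Q(\theta-j)t^j$, its left side is the coefficient of $t^j$ in the remainder of $u\Lambda$ on left division by $\theta-\lambda$. Hence $u\Lambda=(\theta-\lambda)\Lambda'$ with $\Lambda'\ne0$ of smaller order. The vectors $\theta^ie$ with $i$ below the order of $\Lambda$ are linearly independent, also after extension of scalars. Therefore $f_0=\Lambda'e$ is nonzero, and $(\theta-\lambda)f_0=0$.

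Choose a $\kk$-derivation $\delta$ of $\overline F$ with $\delta\lambda=1$, and let it act coefficientwise on $\overline F((t))$. It commutes with $\theta$, so
\[
 (\theta-\lambda)\delta-\delta(\theta-\lambda)=1
\]
on $E_\xi$. The vectors $f_j=\delta^jf_0$ thus satisfy $(\theta-\lambda)f_j=jf_{j-1}$. By \eqref{Fibre}, there is a least $j\ge1$ such that $f_j=\sum_{i<j}a_if_i$ with $a_i\in\overline F((t))$. Applying $\theta-\lambda$ and comparing the coefficients of $f_{j-1}$ gives $j=\theta a_{j-1}$. This is impossible, because $\theta a_{j-1}$ has no constant term.
\end{proof}

The first way of moving between points ignores the singular set. Its price is that the input precision must exceed the output precision by a constant factor.

\begin{lemma}\label{LemJump}
Fix $J$, $\kappa<1$ and $c>0$. There is $J'$ such that the following holds. Let $\log_2P\le\ell=O(P)$, and let $b,b'\in\mathcal K(\kappa,P)$ be points of size $O(\ell)$.
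\begin{enumerate}
\item[(a)] If $\abs{b'-b}\le2^{-c\ell}$, then the $J$-jet at $b'$ can be computed to $P$ bits in time $O(P\log^2P)$ from the $J'$-jet at $b$, given to $O(P)$ bits.
\item[(b)] If $\ell=O(\log P)$, then the $J$-jet at $b'$ can be computed to $P$ bits in time $O(P\log^3P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (b), take $b=0$. Let $v=b'-b$, and let $G$ be one of the required derivatives, so that $G(b')=\sum c_j$. The function $G(b+tv)$ is holomorphic and bounded by $2^{O(P)}$ for $\abs t\le2^{c\ell/2}$ in case (a), and for $\abs t\le(1+\kappa)/(2\kappa)$ in case (b). By Cauchy's inequality, it suffices to add $M$ terms, where $M=O(P/\ell)$ in (a) and $M=O(P)$ in (b). Put $B=M\ell+P$.

By \eqref{Rec}, the partial sum is obtained from $c_0,\dots,c_{j_0-1}$ by applying a product of at most $M$ matrices of fixed order and dividing by $\prod_jQ_0(b,v,j)$. The matrix entries are fixed polynomials in $b$, $v$, $j$ and a generator of $\kk$.

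We form both products exactly. By Lemma \ref{LemAlg}, each coordinate of $b$ and $v$, and the generator of $\kk$, has a nonzero $O(\ell)$-bit integer multiple that is a root of a monic integer polynomial $f_i$ of bounded degree with $O(\ell)$-bit coefficients. After clearing denominators, we can work in the ring $\Z[X_1,X_2,\dots]/(f_1(X_1),f_2(X_2),\dots)$. It has bounded rank, and its structure constants are at most $2^{O(\ell)}$. A product of $i$ factors therefore has coordinates of $O(i\ell)$ bits. Multiplication along a balanced binary tree costs $O(B\log B)$ per level and $O(B\log^2B)$ in total.

Lemma \ref{LemAlg} also gives $\abs{Q_0(b,v,j)}\ge2^{-O(\ell)}$ for $j_0\le j\le M$. So the partial sum is a linear form in $c_0,\dots,c_{j_0-1}$ with coefficients at most $2^{O(B)}$. To evaluate it, it suffices to know the algebraic numbers and the $(J+j_0)$-jet at $b$ to $O(B)$ bits, and the evaluation takes time $O(B\log^2B)$. In (a), $B=O(P)$. In (b), $B=O(P\log P)$, and the jet at $0$ consists of fixed elements of $\kk$.
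\end{proof}

The second way is the bit-burst algorithm, with the dependence on the singular set made explicit. It loses only a bounded number of bits.

\begin{lemma}\label{LemBurst}
Fix $D\in\kk[y_1,\dots,y_e]$ and square matrices $A_1,\dots,A_e$ over this ring, and fix a sufficiently large integer $C$. Let $\ell$ be an integer with $\log_2P\le\ell=O(P)$, and let $y^*$ be a point of size $O(P)$ with
\[
 \abs{y^*}\le2^\ell,\qquad\abs{D(y^*)}\ge2^{-\ell}.
\]
Let $y^0\in2^{-C\ell}\Z^e$ lie in the box $\abs{y-y^*}\le2^{-C\ell}$. In time $O(P\log^3P)$ one can compute a matrix $R$ of norm $O(1)$ such that
\[
 \abs{Y(y^*)-R\,Y(y^0)}\le2^{-P}\abs{Y(y^0)}
\]
for every solution $Y$ of $D\,\partial_iY=A_iY$ $(1\le i\le e)$ on that box.
\end{lemma}

\begin{proof}
There is $C_0$, independent of $C$, such that $\abs D\ge2^{-\ell-1}$ and $\lVert A_i/D\rVert\le2^{C_0\ell}$ on the complex polydisc $\abs{y-y^*}\le2^{-C_0\ell}$. Put $\ell_j=2^jC\ell$, and choose $y^j\in2^{-\ell_j}\Z^e$ within $2^{-\ell_j}$ of $y^*$.

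Restrict the system to the line $y^j+t(y^{j+1}-y^j)$, and let $R_j(t)$ be the fundamental matrix with $R_j(0)=I$. If $C$ is large, Gronwall's inequality shows that $R_j$ is holomorphic and has norm at most $2$ for $\abs t\le2^{\ell_j/2}$. Hence
\[
 R_j(1)=I+O(2^{-\ell_j/2}).
\]
The same estimate holds for the segment from $y^j$ to $y^*$, so we stop as soon as $\ell_j\ge3P$.

At each earlier stage, $O(P/\ell_j)$ Taylor terms give $R_j(1)$ to $2P$ bits. The terms obey a recurrence of bounded order whose leading coefficient at index $i$ is $iD(y^j)$ and whose coefficients have size $O(\ell_j)$. The binary tree of Lemma \ref{LemJump} sums them in time $O(P\log^2P)$. There are $O(\log P)$ stages, and all products of consecutive matrices $R_j(1)$ have norm $O(1)$. The product of the approximations is the required $R$.
\end{proof}

\section{Main results}\label{sec:Main}

Neither of the last two lemmas suffices alone. Lemma \ref{LemBurst} needs a starting point that is much closer to the target than the singular set is. Using Lemma \ref{LemJump} at each of $\log P$ stages would multiply the precision by a power of $P$. The solution is to run the bit-burst algorithm \emph{inside} the singular set, and to use Lemma \ref{LemJump} only when passing to a variety of higher dimension.

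\begin{theorem}\label{ThmEval}
Fix an admissible series $H$, an integer $J$ and $\kappa<1$. At any point $x^*\in\mathcal K(\kappa,P)$ of size $O(P)$, the $J$-jet of $H$ can be computed to $P$ bits in time $O(P\log^3P)$.
\end{theorem}

\begin{proof}
We prove the statement for points $x^*$ on a fixed $\kk$-subvariety $Z$ of affine $d$-space, by induction on $e=\dim Z$. The induction hypothesis covers all $J$, all $\kappa<1$ and all lists of maps that define points of given size. We may assume that $Z$ is irreducible. The theorem is the case $e=d$.

\emph{Step 1: a differential system on $Z$.} Let $\xi\in\kk(Z)^d$ be the generic point. Choose $e$ of the coordinates that form a transcendence basis of $\kk(Z)$, and call them $y$. By \eqref{Fibre}, $E_\xi$ has finite dimension over $\kk(y)$. Since $\kk(Z)=\kk(y)[\xi]$, it is spanned over $\kk(y)$ by finitely many elements $1\otimes G_j$ with $G_j\in\mathcal M$. Include among the $G_j$ all derivatives of $H$ of order at most $J$. Under \eqref{Chain}, the vector $(1\otimes G_j)_j$ satisfies a system
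\begin{equation}\label{Pfaff}
 D(y)\,\partial Y/\partial y_i=A_i(y)\,Y\qquad(1\le i\le e)
\end{equation}
with polynomial coefficients and $D\ne0$.

Every proper subvariety of $Z$ lies in the zero set of a nonzero polynomial in $y$. After multiplying $D$ and the $A_i$ by a common polynomial, we may therefore assume the following over the set $\{D\ne0\}$:
\begin{itemize}
\item The projection $x\mapsto y$ makes the complex points of $Z$ a finite unramified covering.
\item Each coordinate $x_i$ satisfies a polynomial equation over $\kk[y]$ whose leading coefficient and discriminant divide $D$.
\item The relations \eqref{Pfaff} can be specialized at all real points of $Z\cap\Omega$.
\end{itemize}
Thus $Y=(G_j\circ\sigma)_j$ solves \eqref{Pfaff} for every real local section $\sigma$ of the covering with values in $\Omega$.

Let $Z'=Z\cap\{D=0\}$, which is empty or has smaller dimension. If $x^*\in Z'$, apply the induction hypothesis. Otherwise let $y^*$ be the projection of $x^*$, and compute an integer $\ell$ with
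\begin{equation}\label{Ell}
 0\le\ell-\log_2\frac{P}{\min\{1,\abs{D(y^*)}\}}\le2.
\end{equation}
By Lemma \ref{LemAlg}, $\ell=O(P)$.

\emph{Step 2: rounding along $Z$.} On a complex polydisc of radius $2^{-C_0\ell}$ about $y^*$, we have $\abs D\ge2^{-\ell-1}$. There, every fixed polynomial divisor of $D$ has modulus between $2^{-O(\ell)}$ and $2^{O(\ell)}$. Hence the points of $Z$ over this polydisc have norm at most $2^{O(\ell)}$, and distinct points of one fiber are at least $2^{-O(\ell)}$ apart.

Let $\sigma$ be the holomorphic section over the polydisc with $\sigma(y^*)=x^*$. By uniqueness, it is real at real points. On the polydisc of half the radius, Cauchy's inequality gives
\[
 \abs{\sigma(y)-x^*}\le2^{O(\ell)}\abs{y-y^*}.
\]
Now fix $C$ large compared with these constants, choose $y^0$ as in Lemma \ref{LemBurst}, and put $x^0=\sigma(y^0)$. Then $\sigma$ maps the box of that lemma to within $2^{-\ell}\le1/P$ of $x^*$, and hence into $\Omega$. Also, $x^0$ is the point of the fiber over $y^0$ that is nearest to $x^*$. A semialgebraic test thus finds its rank in the lexicographic order of the real fiber. Given that rank, $x^0$ is a semialgebraic function of $y^0$ alone. So $x^0$ has size $O(\ell)$.

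\emph{Step 3: the value at $x^0$.} The vector $Y(y^0)$ is a fixed polynomial in $x^0$ and in a jet of $H$ of fixed order at $x^0$. We compute that jet to $O(P)$ bits. Fix a large constant $C_2$. If $\ell\le C_2\log_2P$, Lemma \ref{LemJump}(b) does this in time $O(P\log^3P)$.

Suppose that $\ell>C_2\log_2P$. Then \eqref{Ell} gives $\abs{D(y^*)}\le4P\,2^{-\ell}$. Since $\abs{x^*}\le P$, inequality \eqref{Loj} shows that $Z'$ has a real point within $2^{-c\ell}$ of $x^0$, for a fixed $c>0$. Let $b$ be the lexicographically first real point of $Z'$ nearest to $x^0$. It is a semialgebraic function of $x^0$, so it has size $O(\ell)$. Both $b$ and $x^0$ lie in $\mathcal K(\frac{1+\kappa}2,2P)$. By induction, any jet of fixed order at $b$ can be computed to $O(P)$ bits in time $O(P\log^3P)$. Lemma \ref{LemJump}(a) then gives the jet at $x^0$.

\emph{Step 4: the value at $x^*$.} We have $\abs{Y(y^0)}\le2^{O(P)}$. Lemma \ref{LemBurst}, used with precision $O(P)$, gives $Y(y^*)$ to $P$ bits in time $O(P\log^3P)$. This vector contains the $J$-jet at $x^*$.
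\end{proof}

We turn to integrals. A \emph{term} on $\R^m$ is a function of $z\ge0$ and $x\in\R^m$ of the form
\begin{equation}\label{Term}
 g_0(x)\,\log g_1(x)\cdots\log g_r(x)\;H(z,\psi(x))\qquad(r\ge0).
\end{equation}
Here $H$ is admissible, the functions $g_i$ and the map $\psi$ are semialgebraic, $g_1,\dots,g_r$ are positive, and $\sup\abs\psi<1$. Continuity is not required, so a term given on a semialgebraic subset can be extended by zero.

The proof of the next theorem follows the integration method of \citet{Comte2000}, \citet{Cluckers2011} and \citet{Kaiser2013}. In addition, it keeps track of D-finiteness, of the field of coefficients and of the growth in $z$.

\begin{theorem}\label{ThmInt}
Let $f(z,x,y)$ be a finite sum of terms on $\R^{m+1}$ that is bounded in $y\in(0,1)$ for each $(z,x)$. Then $\int_0^1f(z,x,y)\dd y$ is a finite sum of terms on $\R^m$.
\end{theorem}

\begin{proof}
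\emph{Step 1: a normal form.} Graphs do not contribute to the integral. We claim that, apart from graphs, $\R^m\times(0,1)$ splits into finitely many bands, on each of which $f$ is a finite sum of expressions
\begin{equation}\label{Normal}
 g_0(x)\log g_1(x)\cdots\log g_r(x)\;s^{q_0}(\log s)^k\,G(z,\omega),\qquad\omega_i=a_i(x)s^{q_i}.
\end{equation}
Here $G$ is admissible, the exponents $q_i$ are rational, and $\sup\abs\omega<1$.

Apply \eqref{Prep} to all semialgebraic functions that occur in $f$. The components of each $\psi$ are bounded, so their factors $a_0(x)s^{q_0}$ are bounded and may be appended to $\zeta$. Each $\psi$ then becomes an analytic semialgebraic function of $\zeta$ near the compact closure $\Gamma$ of the range of $\zeta$. Consider the part of the band where $\abs{\zeta-c}<\varepsilon$, for a rational point $c$ near $\Gamma$ and a small rational $\varepsilon>0$.

If $c_i=0$ whenever $q_i\ne0$, put $\omega=\zeta-c$. Each component has the form required in \eqref{Normal}. Otherwise choose $j$ with $c_jq_j\ne0$, put $\eta(x)=(c_j/a_j(x))^{1/q_j}$, and write $s=\eta(1+t)$. Then
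\[
 t=O(\varepsilon),\qquad\zeta_i=(c_i+\omega_i)(1+t)^{q_i},\qquad\omega_i=a_i\eta^{q_i}-c_i=O(\varepsilon),
\]
and the $\omega_i$ depend only on $x$. Split at $t=0$, take $\eta\abs t$ as the new variable $s$, and append $t=\pm s/\eta$ to $\omega$.

In both cases, each unit $u(\zeta)$, each component of $\psi$ and each power of $1+t$ equals an algebraic constant plus a convergent algebraic series in $\omega$ without constant term. The logarithm of a unit, or of $1+t$, is the logarithm of a constant plus a convergent D-finite series.

Write $\psi=\psi_0+V(\omega)$ in this way. If $c$ is close enough to $\Gamma$, there is a rational $\kappa$ with $\abs{\psi_0}<\kappa<1$. The series $H(z,w+V(\omega))$ in $(z,w,\omega)$ is D-finite over a real number field. Choose a rational $\rho>0$ so small that all the series in $\omega$ converge absolutely at radius $\rho$, and that the absolute sums of the components of $V$ there are at most $1-\kappa$. After $w$ and $\omega$ are rescaled by $\kappa$ and $\rho$, all these series and their products are admissible. We append the constants $\psi_0$, which are substituted for $w$, to the list $\omega$ with exponent $0$. For sufficiently small $\varepsilon$, this gives \eqref{Normal}.

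The permitted $\varepsilon$ is bounded below as $c$ approaches a given point of $\Gamma$ through rational points with the same zero coordinates. So the permitted boxes cover $\Gamma$, and finitely many of them suffice. Making their preimages disjoint and decomposing these into bands and graphs proves the claim.

\emph{Step 2: a primitive.} Write $G=\sum_\nu h_\nu(z)\omega^\nu$ and $e(\nu)=q_0+1+\sum_iq_i\nu_i$. Choose an integer $d\ge1$ such that all $d\,e(\nu)$ are integers, and put
\[
 G_0=\sum_{e(\nu)=0}h_\nu(z)\,\omega^\nu,\qquad
 G_i=\sum_{e(\nu)\ne0}\frac{h_\nu(z)}{e(\nu)^i}\,\omega^\nu\quad(i\ge1).
\]
Termwise integration shows that a primitive of $s^{q_0}(\log s)^kG(z,\omega)$ with respect to $s$ is
\begin{equation}\label{Primitive}
 s^{q_0+1}\bigg(\frac{(\log s)^{k+1}}{k+1}\,G_0(z,\omega)+\sum_{i=0}^k\frac{(-1)^ik!}{(k-i)!}\,(\log s)^{k-i}\,G_{i+1}(z,\omega)\bigg).
\end{equation}

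The series $G_i$ are admissible. The growth condition holds because $\abs{e(\nu)}\ge1/d$ whenever $e(\nu)\ne0$. For D-finiteness, note that
\[
 \sum_{e(\nu)=0}\omega^\nu\qquad\text{and}\qquad\sum_{\pm e(\nu)>0}t^{d\abs{e(\nu)}}\omega^\nu
\]
are rational, since they enumerate the nonnegative solutions of linear Diophantine equations \citep[Chapter 4]{Stanley2012}. Take the Hadamard product of the second series with $-d\log(1-t)/\prod_i(1-\omega_i)$, and then set $t=1$. This substitution preserves D-finiteness: the series lies in $\Q[t][[\omega]]$, and its differential equation in each $\omega_i$ can first be divided by the largest possible power of $t-1$. Hence $\sum_{e(\nu)\ne0}\omega^\nu/e(\nu)$ is D-finite. Every $G_i$ arises from $G$ by Hadamard products with this series or with $\sum_{e(\nu)=0}\omega^\nu$, each divided by $1-z$.

\emph{Step 3: the limits of integration.} At $s=\beta(x)$, and at $s=\alpha(x)$ where $\alpha(x)>0$, expression \eqref{Primitive} is a finite sum of terms on $\R^m$.

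Where $\alpha(x)=0$, boundedness of $\omega$ forces $a_i(x)=0$ whenever $q_i<0$. The primitive of the whole sum $f$ is then a convergent expansion $\sum c_{e,k}\,s^e(\log s)^k$, in which $e\in\frac1d\Z$ is bounded below and $k$ takes finitely many values. By \eqref{Primitive}, $c_{0,0}=0$. Since $f$ is bounded, the primitive has a finite limit as $s\to0$. All coefficients with $e\le0$ therefore vanish, and the limit is $0$. Adding the contributions of the bands completes the proof.
\end{proof}

\begin{theorem}\label{ThmMain}
Fix a semialgebraic set $S\subseteq\R^m\times\R^n$, with fibers $S_a$, and a semialgebraic function $g:S\to\R$. Suppose that, for every $a$, the function $g(a,\cdot)$ is bounded below and all its sublevel sets are bounded. There is an algorithm which, given $a\in\Q^m$ of length $L$ and $p\ge2$, decides whether the integral $I(a)$ in \eqref{Ia} is zero, and otherwise computes $\log I(a)$ to $p$ bits. Its running time is $O(N\log^3N)$, where $N=L+p$ and the constant depends only on $S$ and $g$.
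\end{theorem}

\begin{proof}
The integral is zero exactly when $S_a$ has empty interior, which is a fixed semialgebraic condition. For the other $a$, define
\begin{align*}
 \mu(a)&=\inf\big\{r:\{y\in S_a:g(a,y)\le r\}\text{ has nonempty interior}\big\},\\
 B(a,r)&=\{y\in S_a:0\le g(a,y)-\mu(a)\le r\},\\
 R(a,r)&=1+\sup\{\abs y:y\in B(a,r)\}\qquad(r\ge1).
\end{align*}
The functions $\mu$ and $R$ are finite and semialgebraic, and the set where $g<\mu$ has measure zero.

The supremum of the radii of balls inside $B(a,1)$ is a positive semialgebraic function of $a$. By Lemma \ref{LemAlg}, it is at least $2^{-O(L)}$. Hence
\begin{equation}\label{Lower}
 e^{\mu(a)}I(a)\ge e^{-1}\operatorname{vol}B(a,1)\ge2^{-O(L)}.
\end{equation}
The same lemma gives $R(a,r)\le2^{O(L)}r^{O(1)}$ for integers $r\ge1$. For an integer $K\ge1$, the truncated integral $I_K=\int_{B(a,K)}e^{\mu-g}\dd y$ thus satisfies
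\[
 0\le e^{\mu(a)}I(a)-I_K\le\sum_{r\ge K}e^{-r}\big(2R(a,r+1)\big)^n\le2^{O(L)}e^{-K/2}.
\]
Take $K=CN$ for a large fixed integer $C$. By \eqref{Lower}, $\log I_K-\mu(a)$ then differs from $\log I(a)$ by at most $2^{-p-1}$, and it suffices to compute $\mu(a)$ and $I_K$ to $O(N)$ bits. Lemma \ref{LemAlg} handles $\mu(a)$.

Regard $x=(a,K)$ as a parameter, and substitute $y_i=R(a,K)(2u_i-1)$ with $u\in(0,1)^n$. Let $\chi(x,u)$ be the indicator of the condition $y\in B(a,K)$. Put $\psi=(g-\mu)/(2K)$ where $\chi=1$, and $\psi=0$ elsewhere. Then $0\le\psi\le\frac12$ and
\[
 I_K=\big(2R(a,K)\big)^n\int_{(0,1)^n}\chi(x,u)\,e^{-2z\psi(x,u)}\dd u\,\bigg|_{z=K}.
\]
The integrand is a term, with $H=e^{-2zw}$. For $z\ge0$, it and all its partial integrals lie in $[0,1]$. Applying Theorem \ref{ThmInt} $n$ times expresses the integral as a finite sum of terms \eqref{Term} in $(z,x)$. This sum depends only on $S$ and $g$.

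The point $x$ has length $O(N)$, and $K=O(N)$. So every factor of every term is at most $2^{O(N)}$ in modulus, and it suffices to compute each factor to $P=O(N)$ bits. Lemma \ref{LemAlg} gives the semialgebraic factors and, with the algorithm for the logarithm, the logarithmic ones. Theorem \ref{ThmEval} gives $H(K,\psi(x))$ in time $O(N\log^3N)$.
\end{proof}

Note that an absolute error of $2^{-p}$ in $\log I(a)$ is a relative error of $O(2^{-p})$ in $I(a)$. This matters because $\mu(a)$ can be exponentially large in $L$.

\begin{corollary}\label{CorNormal}
Fix $n$, $s$ and $r$. The input consists of a rational mean vector and a rational positive semidefinite covariance matrix of a normal vector $X$ in $\R^n$, and of a set $A\subseteq\R^n$ given by a Boolean combination of $s$ polynomial inequalities of degree at most $r$ with rational coefficients. Let $L$ be the length of the input and $N=L+p$. In time $O(N\log^3N)$ one can decide whether $\Pr(X\in A)=0$, and otherwise compute $\log\Pr(X\in A)$ to $p$ bits. In particular, this holds for $\Phi_\Sigma(x)$, with a constant depending only on $n$.
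\end{corollary}

\begin{proof}
There are finitely many Boolean combinations, so we may fix one. Let $a$ consist of the mean $\mathbb EX$, the covariance matrix $\Sigma$ and all coefficients. The positive semidefinite square root is a semialgebraic function of $\Sigma$. Apply Theorem \ref{ThmMain} to
\[
 S_a=\{y:\mathbb EX+\Sigma^{1/2}y\in A\},\qquad g=\tfrac12(y_1^2+\dots+y_n^2),
\]
and subtract $\frac n2\log2\pi$.
\end{proof}

When dimensions and integer degrees of freedom are fixed, Corollary \ref{CorNormal} covers the distribution functions of the noncentral $\chi^2$, $t$ and $F$ laws, the multivariate $t$ law, the studentized range, systems of quadratic forms, and the eigenvalues of Wishart matrices.

\begin{corollary}
For fixed $n$, $s$ and $r$, the conclusion of Corollary \ref{CorNormal} also holds for the volume of $A$, provided that $A$ is bounded.
\end{corollary}

\begin{proof}
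Boundedness is a semialgebraic condition on the coefficients. Take $S_a=A$ when it holds and $S_a=\emptyset$ otherwise, and apply Theorem \ref{ThmMain} with $g=0$.
\end{proof}

\section{Recursion and asymptotic cost}\label{sec:Recursion}

The recursion of Theorem \ref{ThmEval}, at a point $x^*$ of a variety $Z$ with singular set $Z'$ for the system \eqref{Pfaff}, can be summarized as follows.
\begin{enumerate}
\item If $x^*\in Z'$, continue on $Z'$. Otherwise find $\ell$ from \eqref{Ell}, and round $x^*$ along $Z$ to a point $x^0$ of size $O(\ell)$.
\item If $\ell\le C_2\log_2P$, sum the Taylor series from the origin to $x^0$. Otherwise evaluate recursively at the nearest point $b$ of $Z'$, and sum the Taylor series from $b$ to $x^0$.
\item Move from $x^0$ to $x^*$ along $Z$, doubling the number of digits at each stage.
\end{enumerate}
Each level makes at most one recursive call, and the dimension drops with each call. The working precision therefore grows only by a constant factor in total.

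Owen's function, to absolute accuracy, is an easy case in which the classical bit-burst algorithm suffices. The vector
\[
 Y=\big(2\pi T(h,r),\ 2\pi\varphi(h)(\Phi(rh)-\tfrac12),\ e^{-q}\big)
\]
satisfies
\[
 \partial_hY=\big(-Y_2,\ rY_3-hY_2,\ -(1+r^2)hY_3\big),\qquad
 \partial_rY=\Big(\frac{Y_3}{1+r^2},\ hY_3,\ -rh^2Y_3\Big),
\]
and $D=1+r^2$ has no real zero. A series such as \eqref{Komelj} is needed only at arguments with $O(\log p)$ digits. The saving over direct summation comes from shortening the arguments, not from a better rate of convergence.

A typical hard case is
\[
 H(z,w)=\int_0^1\frac{e^{-zs}}{1-s\Delta(w)}\dd s,
\]
where $\Delta$ is a polynomial with small rational coefficients. Here
\[
 \Delta^2\,\partial_{w_i}H=\partial_{w_i}\Delta\cdot\Big((z-\Delta)H+\frac{e^{-z}}{1-\Delta}-1\Big).
\]
The function $H$ is holomorphic across the hypersurface $\Delta=0$, but the homogeneous equation has the solution $e^{-z/\Delta}/\Delta$, which amplifies rounding errors nearby. For a target at distance $2^{-\ell}$ from the hypersurface, the recursion processes the leading $O(\ell)$ digits on the hypersurface itself and then leaves it in one step.

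Only logarithmic factors in Corollary \ref{CorNormal} can be improved, since the input must be read and the output written. In fact, the case $n=1$ already contains integer squaring. For a positive integer $k$ of $L$ bits,
\[
 \log\Phi(-2^Lk)=-2^{2L-1}k^2+O(L),
\]
so for large $L$ the number $k^2$ can be read from the answer.

\section{Conclusion}

In each fixed dimension, the normal integral has the same bit complexity as the arctangent up to logarithmic factors. This holds for relative accuracy and for all rational parameter values. Theorem \ref{ThmMain} gives the same upper bound for every fixed family \eqref{Ia} that satisfies its boundedness assumptions, and Theorem \ref{ThmEval} applies to D-finite series whether or not they come from integrals.

The proofs establish that an algorithm exists for each family. They do not estimate the size of the decompositions and differential systems built into it, and no implementation is reported. At the precisions common in statistics, recursions like the one for \eqref{Komelj} can be expected to remain faster in the bivariate case.

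Two questions are left open. One is whether quantiles admit the same uniform bound, which does not follow directly from Newton's method because densities can be very small. The other is whether degrees of freedom can be part of the input. They enter as exponents, and so fall outside the semialgebraic setting used here.

\end{document}
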